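# Newton's Method for Heterogeneous Control Systems with a Multidimensional Parameter: Regularity and Sharp Cubature Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of Newton's method for control constrained heterogeneous systems with parameter in $[0,1]^d$, discretized by the Heun scheme with step $h$ and a cubature formula with $M$ nodes. We suppose that the data are smooth, that the solution is continuous and coercive, and that the equation for the aggregated state is nondegenerate. The projection on the control set is supposed to be a difference of convex functions, as it is for polytopes. We prove that the derivatives of the solution in time and along lines in the parameter space have bounded variation. The discretization error at the grid points is then $O(h^2+M^{-2/d})$ for the product midpoint formula, and $O(h^2+M^{-1/2-3/(2d)})$ in mean square for a stratified random formula. The first power of $M$ is optimal among deterministic formulas, and the second among random ones, if the formula is chosen independently of the problem.

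## 1 Introduction

The subject of this paper is the accuracy of Newton's (SQP) method for discretized optimal control problems for heterogeneous systems. Such a system is a family of control systems indexed by a parameter $p$ and coupled through integrals over $p$. Control constraints produce corners in the optimal control, both in time and in the parameter. We ask how much regularity survives, and how many values of the parameter are needed for a given accuracy.

The closest earlier result is due to Veliov [16, Theorem 4]. It concerns a scalar parameter and an aggregated state given by an explicit formula. The optimal control is supposed Lipschitz, and the error bound contains averaged moduli of smoothness of its derivatives. Second order follows if these derivatives are supposed to have bounded variation. Dontchev, Hager and Veliov [6] obtain second order for ordinary control systems under the same supposition.

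We keep the discretization and the coercivity condition of [16]. The data, including the initial state, are supposed smooth also in $p$, and the solution is supposed continuous. The aggregated state may be defined by an implicit equation with invertible linearization, and $p$ may have any dimension $d$. For every convex compact control set we prove that the solution is Lipschitz and that the method is stable uniformly in the mesh. If, in addition, the projection on the control set is a difference of convex functions (polytopes, balls, sets given by regular smooth inequalities), we obtain the following.

* The derivatives of the solution have bounded variation (Theorem 1). Thus the regularity supposed in [16], and in the special case of ordinary systems in [6], is a consequence of the other conditions. No transversality or finiteness of junctions is needed.
* Product cubature formulas give second order in every dimension. With $M$ nodes of the midpoint formula the error is $O(h^2+M^{-2/d})$ (Theorem 3).
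* A stratified random formula gives $O(h^2+M^{-1/2-3/(2d)})$ in mean square. The same bound holds in the maximum norm with high probability, up to a factor $\sqrt{\log M}$ (Theorem 3). For $d\ge2$ this exceeds second order in the mesh size of the parameter.
* For formulas chosen independently of the problem, neither power of $M$ can be improved, even for linear-quadratic problems with box constraints (Proposition 1).

Lipschitz continuity of optimal controls for ordinary systems goes back to Hager [10], and the Lipschitz stability theory to [4]. Recent results on Newton-type methods in function spaces, without discretization, can be found in [3, 8]. For convex mean field problems, Liu and Pfeiffer [14] estimate the error of the optimal value by the Kantorovich–Rubinstein distance. On a cube this distance is at best of order $M^{-1/d}$.

The regularity proof uses the theory of differences of convex (d.c.) functions developed by Veselý and Zajíček [17]; see also [13]. Their inverse mapping theorem is finite-dimensional. Duda [7] showed that it fails in $\ell_1$, and also treated finite-dimensional perturbations. Here finite dimension is replaced by compactness of the coupling. The random formula is Haber's [9]. The exponent $1/2+3/(2d)$ is known from the integration of convex functions [12] and the approximation of zonoids [2, 15]. What is new is that the solution of the control problem has the regularity needed to attain it.

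Section 2 contains the model and the suppositions, and Section 3 the regularity theorem. Section 4 recalls an abstract result on Newton's method, and Section 5 describes the discretization. The main theorem is obtained in Section 6, and the lower bounds in Section 7.

## 2 The Model and the Optimality Conditions

With $s=(x,y,u)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^r$, we consider the problem

$$\min\ \int_P l(x(T,p))\,dp+\int_0^T\!\!\int_P L(s(t,p))\,dp\,dt, \tag{1}$$

$$\dot x=f(s),\quad x(0,p)=x_0(p),\qquad y(t,p)=\int_P g(p,s(t,q))\,dq,\qquad u(t,p)\in U. \tag{2}$$

Data depending on $t$ and $p$ are covered by adding state variables. For $z=(s,\xi,\eta)$ we denote by $H_s(z)(t,p)$ and $H_{ss}(z)(t,p)$ the gradient and the Hessian at $s(t,p)$ of the function

$$s\mapsto L(s)+\langle\xi(t,p),f(s)\rangle+\int_P\langle\eta(t,q),g(q,s)\rangle\,dq. \tag{3}$$

The optimality system [16, Section 2] consists of (2) and

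$$-\dot\xi=H_x(z),\quad \xi(T,p)=l_x(x(T,p)),\qquad \eta=H_y(z),\qquad 0\in H_u(z)+N_U(u), \tag{4}$$

where $N_U$ is the normal cone.

**Suppositions.**

(A1) $P=[0,1]^d$, the set $U$ is convex and compact, and $x_0\in C^{1,1}(P)$.

(A2) The functions $f,g,l,L$ have locally Lipschitz second derivatives with respect to all their arguments.

(A3) System (2), (4) has a continuous solution $\hat z$ on $[0,T]\times P$. For each $t$ the operator $I-G_y(t)$ is injective in $L_2(P)$, where $G=(G_x,G_y,G_u)$ is defined by
$$(G(t)v)(p)=\int_P g_s(p,\hat s(t,q))\,v(q)\,dq .$$

By the Fredholm alternative, $I-G_y(t)$ and its adjoint have inverses in $L_2(P)$ and in $C(P)$, and these depend continuously on $t$. Derivatives written without arguments are evaluated at $\hat z$.

*Coercivity.* There is $\rho>0$ such that, whenever $\Delta u$ is a difference of two admissible controls and

$$\Delta\dot x=f_s\Delta s,\quad \Delta x(0,\cdot)=0,\qquad \Delta y=G\Delta s, \tag{5}$$

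one has

$$\int_P\langle l_{xx}\Delta x(T,p),\Delta x(T,p)\rangle\,dp+\int_0^T\!\!\int_P\langle H_{ss}\Delta s,\Delta s\rangle\,dp\,dt\ \ge\ \rho\|\Delta u\|_2^2. \tag{6}$$

We replace $\mathbf R^r$ by the affine hull of $U$, so that $U$ has interior points. By homogeneity and density, (6) then holds for all $\Delta u\in L_2$.

Conditions (A1)–(A3) and Coercivity are in force throughout. The next condition is used only where it is mentioned.

(A4) Each component of the metric projection $\Pi$ on $U$ is a difference of two convex functions on $\mathbf R^r$.

**Remark 1.** In [16] the function $g$ is independent of $y$. In that case the injectivity in (A3) is trivial, and continuity of $\hat u$ implies that of $\hat z$. Continuity cannot be omitted: if $f=0$, $l=0$, $L=(u^2-1)^2$ and $U=[-2,2]$, then every measurable control with values $\pm1$ is optimal and coercive.

The smoothness in $p$ required in (A1), (A2) is stronger than that listed in [16]. Some smoothness of $x_0$ is unavoidable, since for $f=0$ and $g=x$ the error in $y$ is the cubature error for $x_0$.

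Below, $C$ and $c$ denote positive constants that depend on the problem (in particular on $d$) and on $\hat z$, but not on the discretization.

## 3 Regularity of the Solution

A *slice* is either a set $[0,T]\times\{a\}$ with $a\in P$ (first kind), or a set $\{a\}\times P$ with $a\in[0,T]$ (second kind). We identify it with $S=[0,T]$ or $S=P$, respectively. Only slices of the same kind are compared.

For $v\in L_2(S;\mathbf R^r)$ we define a variation $\Delta s$ on the slice as follows.

* First kind: $\Delta s=(\Delta x,0,v)$, where $\Delta\dot x=f_x\Delta x+f_uv$ and $\Delta x(0)=0$.
* Second kind: $\Delta s=(0,\Delta y,v)$, where $\Delta y=(I-G_y(a))^{-1}G_u(a)v$.

Let $\mathcal A_a$ be the symmetric operator with quadratic form $\int_S\langle H_{ss}\Delta s,\Delta s\rangle$. For the first kind the term $\langle l_{xx}\Delta x(T),\Delta x(T)\rangle$ is added to this form. We write $\mathcal A_a=R_a+\mathcal K_a$, where $R_a$ is multiplication by $H_{uu}$.

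**Lemma 1.** *We have $\langle\mathcal A_av,v\rangle\ge\rho\|v\|_2^2$, and $R_a\ge\rho I$ on $S$. Moreover,*

$$\|\mathcal K_av\|_\infty\le C\|v\|_1,\qquad |(\mathcal A_a-\mathcal A_{a'})v|\le\omega(|a-a'|)\,(|v|+\|v\|_1), \tag{7}$$

*where $\omega$ is nondecreasing and $\omega(0+)=0$. The set of all $\mathcal K_av$, with $a$ arbitrary and $\|v\|_\infty\le1$, is totally bounded in $C(S)$.*

**Proof.** The map $v\mapsto\Delta x$, respectively $v\mapsto\Delta y$, is an integral operator. Hence so is $\mathcal K_a$. For the second kind its kernel is continuous in $(a,\tau,\tau')$. For the first kind it is uniformly continuous on each of the sets $\tau<\tau'$ and $\tau>\tau'$. This gives (7) and, by the Arzelà–Ascoli theorem, the last claim.

Let $v$ be continuous, and let $B$ be a relative neighborhood shrinking to $a$. Insert $\Delta u=|B|^{-1/2}1_B\,v$ in (6). For the first kind, the Gronwall inequality for $\int_P|\Delta x|\,dp$ gives $\|\Delta y\|_\infty=O(|B|^{1/2})$. For the second kind it gives $\|\Delta x\|_\infty=O(|B|^{1/2})$. In both cases the left-hand side of (6) equals the mean value of $\langle\mathcal A_{a'}v,v\rangle$ over $a'\in B$, up to $o(1)$. This proves the first inequality. Concentrating $v$ near a point of $S$ and using (7), we obtain $R_a\ge\rho I$. Q.E.D.

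For a sequence $\phi_j$ we write $\delta\phi_j=\phi_{j+1}-\phi_j$ and $\delta^2\phi_j=\phi_{j+1}-2\phi_j+\phi_{j-1}$. Let $a_j$ be equidistant points on a line, with step $\varepsilon$. In this section $z_j$, $u_j$ and $\lambda_j$ denote the restrictions of $\hat z$, $\hat u$ and $H_u(\hat z)$ to the corresponding slices.

**Lemma 2.** *The function $\hat z$ is Lipschitz continuous, and on $S$*

$$|\delta^2z_j|\le C(|\delta^2u_j|+\|\delta^2u_j\|_1+\varepsilon^2),\qquad |\delta^2\lambda_j-\mathcal A_{a_j}\delta^2u_j|\le C\varepsilon^2. \tag{8}$$

**Proof.** We treat two cases together. In the first, $D=\delta$ and $\varrho=\varepsilon+\|\delta z_j\|_\infty^2$. In the second, which is used only after Lipschitz continuity has been proved, $D=\delta^2$ and $\varrho=\varepsilon^2$. In both cases $D\Phi(z_j)=\Phi'(z_j)Dz_j+O(\varrho)$ for $\Phi\in C^{1,1}$. We omit the index $j$.

Consider slices of the first kind. By (2), $\hat y(t,\cdot)\in C^{1,1}$ uniformly in $t$, so $Dy$ and $Dx_0$ are $O(\varrho)$. The integral in (3) does not depend on $p$. Hence, up to terms $O(\varrho)$,

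$$\begin{aligned}
&\tfrac{d}{dt}Dx=f_xDx+f_uDu, && Dx(0)=0,\\
&-\tfrac{d}{dt}D\xi=f_x^\top D\xi+H_{xx}Dx+H_{xu}Du, && D\xi(T)=l_{xx}Dx(T),\\
&D\lambda=f_u^\top D\xi+H_{ux}Dx+H_{uu}Du, && D\eta=f_y^\top D\xi+H_{yx}Dx+H_{yu}Du .
\end{aligned}$$

For slices of the second kind, the differential equations show that $Dx$ and $D\xi$ are $O(\varrho)$. Hence, up to terms $O(\varrho)$,

$$\begin{aligned}
Dy&=G_yDy+G_uDu,\\
D\eta&=G_y^*D\eta+H_{yy}Dy+H_{yu}Du,\\
D\lambda&=G_u^*D\eta+H_{uy}Dy+H_{uu}Du .
\end{aligned}$$

Without the remainders, either system gives $D\lambda=\mathcal A_aDu$. By the Gronwall inequality, respectively by (A3), we obtain

$$|Dz|\le C(|Du|+\|Du\|_1+\varrho),\qquad |D\lambda-\mathcal A_aDu|\le C\varrho. \tag{9}$$

Take $D=\delta$. Monotonicity of $N_U$ gives $\langle\delta\lambda,\delta u\rangle\le0$ at every point. Integrating and using Lemma 1, we get $\|\delta u\|_2\le C\varrho$. The pointwise inequality then gives $\rho|\delta u|\le|\mathcal K_a\delta u|+C\varrho\le C\varrho$. Consequently
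$$\|\delta z\|_\infty\le C(\varepsilon+\|\delta z\|_\infty^2).$$
Since $\hat z$ is uniformly continuous, the last term can be absorbed for small $\varepsilon$. Thus $\hat z$ is Lipschitz, and (9) with $D=\delta^2$ is (8). Q.E.D.

Let $A$ be a convex subset of a normed space. For $\phi:A\to\mathbf R$, let $[\phi]$ be the infimum of all $\Lambda$ such that $\phi$ is a difference of two convex $\Lambda$-Lipschitz functions. Recall that a convex $\Lambda$-Lipschitz function on $A$ extends to the whole space with the same properties. In particular, it has at every point a subgradient of norm at most $\Lambda$.

Part (i) of the next lemma is the mixing lemma of [17].

**Lemma 3.** *(i) Let $\phi$ be continuous on each segment in $A$, and let it coincide at each point with one of the functions $\phi_1,\dots,\phi_\nu$. Then $[\phi]\le C(\nu)\max_i[\phi_i]$.*

*(ii) For every finite sequence $b_j\in A$,*
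$$\sum_j|\delta^2\phi(b_j)|\le4[\phi]\Big(\sum_j\|\delta^2b_j\|+\max_j\|\delta b_j\|\Big).$$

**Proof.** (i) After adding one convex Lipschitz function to $\phi$ and to all $\phi_i$, we may suppose that the $\phi_i$ are convex and Lipschitz. We work on a segment. Near a point $b$, the function $\phi$ takes only values of those $\phi_i$ for which $\phi_i(b)=\phi(b)$. It therefore inherits their Lipschitz constant.

Let $b$ be the midpoint of two sufficiently close points $b_\pm$, with $\phi(b_+)=\phi_i(b_+)$ and $\phi(b_-)=\phi_{i'}(b_-)$. Then $\phi+\max\{\phi_i,\phi_{i'}\}$ majorizes the convex function $\phi_i+\phi_{i'}$ at $b_\pm$ and equals it at $b$. Hence the continuous function $\phi+\sum_{i\le i'}\max\{\phi_i,\phi_{i'}\}$ has nonnegative second differences at each point, for all small steps. Such a function is convex.

(ii) If $\phi$ is convex and $\Lambda$-Lipschitz, then $\delta^2\phi(b_j)\ge-\Lambda\|\delta^2b_j\|$. Therefore $|\delta^2\phi(b_j)|\le\delta^2\phi(b_j)+2\Lambda\|\delta^2b_j\|$. The sum of the terms $\delta^2\phi(b_j)$ telescopes and is at most $2\Lambda\max_j\|\delta b_j\|$. Apply this to both convex parts. Q.E.D.

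**Remark 2.** Every polytope satisfies (A4). Indeed, $\Pi$ coincides at each point with the projection on the affine hull of a face, so Lemma 3(i) applies.

Condition (A4) also holds if $U$ is given by finitely many convex $C^{2,1}$ inequalities whose active gradients are linearly independent. Near a given point, apply the implicit function theorem to the Kuhn–Tucker equations for each possible active set. This shows that $\Pi$ is locally a continuous selection of finitely many $C^{1,1}$ maps. It is therefore locally d.c., and a locally d.c. function on $\mathbf R^r$ is d.c. [11].

The following lemma adapts the argument behind the finite-dimensional implicit function theorem for d.c. mappings [17, 13]. Only the set of subgradients has to be compact.

**Lemma 4.** *Let $B$ be a bounded convex subset of a normed space $Y$, and let $\varphi:A\to B$ be continuous on segments. Let $\Psi,\Theta:A\times B\to\mathbf R$, where $\Theta$ is convex and $\Lambda$-Lipschitz. Suppose that for some $c>0$*

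$$\Theta(b,v)-\Psi(b,v)\ge c\|v-\varphi(b)\|,\qquad \Theta(b,\varphi(b))=\Psi(b,\varphi(b)). \tag{10}$$

*Suppose also that there are $\zeta_1,\dots,\zeta_\nu\in Y^*$ such that, for every $b$, some subgradient of $\Psi(b,\cdot)$ at $\varphi(b)$ lies within $c/2$ of some $\zeta_i$. Then $[\langle\ell,\varphi\rangle]\le C(\nu)\Lambda\|\ell\|/c$ for all $\ell\in Y^*$.*

**Proof.** We may take $\|\ell\|=c/2$. For $\zeta\in Y^*$ the function
$$\Theta_\zeta(b)=\inf_{v\in B}\{\Theta(b,v)-\langle\zeta,v\rangle\}$$
is convex and $\Lambda$-Lipschitz. If $\zeta$ lies within $c$ of a subgradient of $\Psi(b,\cdot)$ at $\varphi(b)$, then by (10) the infimum is attained at $v=\varphi(b)$. For each $b$ there is an $i$ such that this applies to both $\zeta_i$ and $\zeta_i+\ell$. For this $i$,
$$\langle\ell,\varphi(b)\rangle=\Theta_{\zeta_i}(b)-\Theta_{\zeta_i+\ell}(b).$$
It remains to use Lemma 3(i). Q.E.D.

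We apply this lemma to two variational inequalities. For a symmetric matrix $R\ge\rho I$ and $e\in\mathbf R^r$, let $\mathsf u(R,e)$ be the solution of
$$0\in Ru+e+N_U(u).$$
For $b\in L_2(S)$, let $\mathsf U_a(b)$ be the solution of
$$0\in\mathcal A_au+b+N_U(u)\quad\text{a.e. on }S.$$
By Lemma 1, $\mathsf U_a$ is well defined and is Lipschitz in $L_2$ with constant $1/\rho$.

Let $C_1$ be a bound for $|H_u(\hat z)-\mathcal A_a\hat u|$ on all slices of the same kind as $a$, for all $a$. In $L_1(S)$ put
$$A=\{b:|b|\le C_1\text{ a.e.}\},\qquad B=\{v:v\in U\text{ a.e.}\}.$$
Choose $C_0$ so that $R_a\le C_0I$ and $|b+\mathcal K_av|\le C_0$ for all $a$, $b\in A$ and $v\in B$. Put
$$A_0=\{(R,e):\rho I\le R\le C_0I,\ |e|\le C_0\}.$$

**Lemma 5.** *Suppose (A4). Then the components of $\mathsf u$ satisfy $[\mathsf u^i]\le C$ on $A_0$. Moreover, $[\langle\ell,\mathsf U_a\rangle]\le C\|\ell\|_\infty$ on $A\subset L_1(S)$, for all $a$ and all $\ell\in L_\infty(S)$.*

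**Proof.** Put $\Phi(R,e,v)=v-\Pi(v-(Rv+e)/C_0)$ on $A_0\times U$. The subtracted term is a contraction in $v$, with factor $1-\rho/C_0$ and fixed point $\mathsf u(R,e)$. Hence $|\Phi|\ge(\rho/C_0)|v-\mathsf u(R,e)|$.

The composition of a convex Lipschitz function with a quadratic map becomes convex when a large multiple of the squared norm is added. By (A4) we may therefore write $\Phi^i=\Phi^{i+}-\Phi^{i-}$ with convex Lipschitz terms. Apply Lemma 4 with
$$\Psi=\sum_i(\Phi^{i+}+\Phi^{i-}),\qquad \Theta=2\sum_i\max\{\Phi^{i+},\Phi^{i-}\}=\Psi+\sum_i|\Phi^i| .$$
The subgradients can be chosen in a bounded subset of $\mathbf R^r$. This proves the first claim.

Write $\mathsf u^i=\psi^{i+}-\psi^{i-}$, with the convex Lipschitz functions $\psi^{i\pm}$ extended to all $(R,e)$. On $A\times B$ define
$$\Psi(b,v)=\int_S\sum_i(\psi^{i+}+\psi^{i-}),\qquad \Theta(b,v)=\int_S\sum_i\big(2\max\{\psi^{i+},\psi^{i-}+v^i\}-v^i\big),$$
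where $\psi^{i\pm}$ are evaluated at $(R_a,\,b+\mathcal K_av)$. Both functionals are convex and Lipschitz in $L_1\times L_1$, uniformly in $a$. With $\tilde v=\mathsf u(R_a,b+\mathcal K_av)$ we have
$$\Theta-\Psi=\int_S\sum_i|v^i-\tilde v^i| .$$
This vanishes for $v=\mathsf U_a(b)$. In general $\tilde v=\mathsf U_a(b+\mathcal K_a(v-\tilde v))$, so by (7)
$$\|v-\mathsf U_a(b)\|_1\le\|v-\tilde v\|_1+C\|\mathcal K_a(v-\tilde v)\|_2\le C\|v-\tilde v\|_1 .$$
Thus (10) holds with $c$ independent of $a$.

Finally, $\Psi$ is a convex Lipschitz functional of $b+\mathcal K_av\in L_1$, and $\mathcal K_a$ is symmetric. Hence $\Psi(b,\cdot)$ has at each point a subgradient of the form $\mathcal K_a\zeta$ with $\|\zeta\|_\infty\le C$. By Lemma 1, one finite $c/2$-net in $L_\infty$ covers all these subgradients, for all $a$. Lemma 4 gives the second claim. Q.E.D.

**Theorem 1.** *Suppose (A1)–(A3) and Coercivity. Then $\hat z$ is Lipschitz continuous. Suppose also (A4). Then the derivative of $\hat z$ along any segment that is parallel to the time axis, or lies in a set $\{t\}\times P$, has variation at most $C$.*

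**Proof.** The first claim is in Lemma 2. For the second it suffices to prove

$$\sum_j|\delta^2z_j|\le C\varepsilon\quad\text{on }S \tag{11}$$

for all equidistant points $a_j$ on a line. Indeed, the piecewise linear interpolants then have derivatives of variation at most $C$, and they converge uniformly.

First let the $a_j$ lie on a segment of length $\varepsilon_0$, and put $a=a_0$. Define
$$b_j=\lambda_j-\mathcal A_au_j\in A,\qquad V=\Big\|\sum_j|\delta^2u_j|\Big\|_\infty,\qquad V'=\Big\|\sum_j|\delta^2b_j|\Big\|_\infty .$$
Then $u_j=\mathsf U_a(b_j)$ and $\|\delta b_j\|_\infty\le C\varepsilon$. By (8),
$$\delta^2b_j=(\mathcal A_{a_j}-\mathcal A_a)\delta^2u_j+O(\varepsilon^2).$$
There are at most $C/\varepsilon$ indices, so (7) gives

$$V'\le C\omega(\varepsilon_0)V+C\varepsilon. \tag{12}$$

Fix $\tau\in S$. The components of $v\mapsto(\mathcal K_av)(\tau)$ are uniformly bounded functionals on $L_1$. Lemmas 5 and 3(ii) therefore give
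$$\sum_j|\delta^2(\mathcal K_au_j)(\tau)|\le C(V'+\varepsilon).$$
Next, $u_j(\tau)=\mathsf u\big(R_a(\tau),\,b_j(\tau)+(\mathcal K_au_j)(\tau)\big)$. The same two lemmas, now applied to $\mathsf u$, give $V\le C(V'+\varepsilon)$.

The constants here do not depend on $a$ or $\varepsilon_0$, and $V$ is finite. For a sufficiently small fixed $\varepsilon_0$, inequality (12) thus implies $V\le C\varepsilon$. Now (11) follows from (8).

For a longer segment and $\varepsilon\le\varepsilon_0/4$, cover all triples of consecutive points by a bounded number of segments of length $\varepsilon_0$. For $\varepsilon>\varepsilon_0/4$, inequality (11) follows from Lipschitz continuity. Q.E.D.

By the Taylor formula, (11) carries over to $C^{1,1}$ functions of $\hat z$, and to integrals of such functions.

## 4 Newton's Method in an Abstract Setting

The result of this section is a version of those in [5]. We include the short proof because one of its identities is needed later.

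Let $Z$ be a finite-dimensional normed space, and let $B_\beta$ be the closed ball of radius $\beta$ around a given point $\bar z$. For $F:Z\to Z$ and a set-valued map $W$, consider the inclusion

$$0\in F(z)+W(z) \tag{13}$$

and the Newton iteration

$$0\in F(z^j)+F'(z^j)(z^{j+1}-z^j)+W(z^{j+1}). \tag{14}$$

We use three conditions.

(B1) (*Smoothness*) $F'$ is $\Lambda_1$-Lipschitz on $B_1$.

(B2) (*Stability*) For every $w\in Z$ the inclusion $w\in F(\bar z)+F'(\bar z)(z-\bar z)+W(z)$ has a unique solution $z=\Gamma(w)$, and $\Gamma$ is $\Lambda_2$-Lipschitz.

(B3) (*Consistency*) There is $\bar w\in F(\bar z)+W(\bar z)$ with $2\Lambda_2\|\bar w\|\le\beta$.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $0<\beta\le\min\{1/3,\ \gamma/(6\Lambda_1\Lambda_2)\}$, and suppose (B1)–(B3). Then (13) has exactly one solution $z^*$ in $B_\beta$, and $\|z^*-\bar z\|\le2\Lambda_2\|\bar w\|$. Each $z^0\in B_\beta$ generates a unique sequence (14), and $\|z^j-z^*\|\le\gamma^{2^j-1}\|z^0-z^*\|$.*

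**Proof.** Put $\mathcal R(z)=F(z)-F(\bar z)-F'(\bar z)(z-\bar z)$. Then $\bar z=\Gamma(\bar w)$, and (13) is equivalent to $z=\Gamma(-\mathcal R(z))$. The map on the right is a contraction of $B_\beta$ into itself, with factor at most $1/2$. This gives $z^*$, its estimate, and the identity

$$z^*-\bar z=\Gamma(-\mathcal R(z^*))-\Gamma(\bar w). \tag{15}$$

If $\|z^j-z^*\|\le2\beta$, then $\Lambda_2\|F'(z^j)-F'(\bar z)\|\le1/2$. By the contraction principle, the inclusion linearized at $z^j$ has a unique solution for every disturbance, with Lipschitz constant $2\Lambda_2$. The point $z^*$ solves it with a disturbance of norm at most $\Lambda_1\|z^j-z^*\|^2/2$. Hence $\|z^{j+1}-z^*\|\le\Lambda_1\Lambda_2\|z^j-z^*\|^2$, and the claim follows by induction. Q.E.D.

## 5 Implementation with the Heun Scheme and Cubature Formulas

A *cubature formula* is a probability measure $\mu$ on a set $P_M\subset P$ of $M$ nodes, with weights $\alpha_p>0$. We say that it has *mesh size $k$* if $P$ can be partitioned into sets $P_p$, $p\in P_M$, such that $|P_p|=\alpha_p$ and $|q-p|_\infty\le k$ for $q\in P_p$. For integer $1/k$, the following two types have mesh size $k$.

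*Product formula.* This is a tensor product of composite quadrature formulas on $[0,1]$ with panels of length $k$. On each panel the rule has positive weights and is exact for linear functions. For the midpoint rule $M=k^{-d}$.

*Random formula* [9]. Divide $P$ into cubes $Q$ of side $k$. In each cube choose independently a uniformly distributed point $p_Q$, and let $p_Q'$ be its reflection in the center of $Q$. Give both points the weight $k^d/2$. Here $M=2k^{-d}$.

Let $h=T/N$ and $t_i=ih$. The set $\Sigma$ of *stages* consists of the pairs $(i,1)$ and $(i,2)$, $0\le i<N$, in lexicographic order. Their times $t_\sigma$ are $t_i$ and $t_{i+1}$, respectively. The measure $\theta$ gives each stage the weight $h/2$.

For functions on $\Sigma\times P_M$, we denote by $E_\theta$ and $E_\mu$ the integration in the first and in the second variable. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the norm of $L_2(\theta\otimes\mu)$. The Heun scheme is described by the operator $K$ and its adjoint $K^*$:

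$$\begin{aligned}
(K\phi)(i,1)&=\tfrac h2\sum_{i'<i}\big(\phi(i',1)+\phi(i',2)\big), & (K\phi)(i,2)&=(K\phi)(i,1)+h\phi(i,1),\\
(K^*\phi)(i,2)&=\tfrac h2\sum_{i'>i}\big(\phi(i',1)+\phi(i',2)\big), & (K^*\phi)(i,1)&=(K^*\phi)(i,2)+h\phi(i,2).
\end{aligned}$$

Both operators are strictly triangular, and their kernels with respect to $\theta$ take values in $[0,2]$.

The discrete problem is to minimize $E_\mu l(x^T)+E_\mu E_\theta L(s)$ subject to $u\in U$ and

$$x=x_0+Kf(s),\qquad x^T=x_0+E_\theta f(s),\qquad y(\sigma,p)=\sum_{q\in P_M}\alpha_qg(p,s(\sigma,q)). \tag{16}$$

If $g$ is independent of $y$ and $L=0$, this is the discrete problem of [16]. The only difference is that the intermediate stages are kept as unknowns.

Let $H^\mu$ be defined by (3) with $\mu$ in place of the Lebesgue measure. The optimality conditions for the discrete problem are (16) and

$$\xi=l_x(x^T)+K^*H^\mu_x(z),\qquad \eta=H^\mu_y(z),\qquad 0\in H^\mu_u(z)+N_U(u). \tag{17}$$

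System (16), (17) has the form (13). The space $Z$ consists of the grid functions $z=(x,x^T,y,u,\xi,\eta)$, with $x^T$ independent of $\sigma$. The map $F$ is formed by the differences of the two sides of the five equations, and by $H_u^\mu$. The only nonzero component of $W$ is $N_U(u)$. As reference point we take

$$\bar z(\sigma,p)=\hat z(t_\sigma,p),\qquad \bar x^T(p)=\hat x(T,p).$$

## 6 Error Analysis

Put $\mathcal D=(I+E_\theta)(I+E_\mu)$. This operator preserves positivity and is bounded in both norms, uniformly in the mesh. Also $\mathcal D^2\phi\le C\mathcal D\phi$ for $\phi\ge0$.

**Verification of (B1).** The map $F$ is obtained by applying $K$, $K^*$, $E_\theta$ and $E_\mu$ to $C^{1,1}$ functions of the values of $z$. Hence $\Lambda_1\le C$, and on $B_1$ we have the pointwise estimate

$$|\mathcal R(z)|\le C\,\mathcal D\big(|z-\bar z|^2\big). \tag{18}$$

**Verification of (B2).**

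**Lemma 6.** *There is $h_0>0$ such that (B2) holds with $\Lambda_2\le C$ for all $h,k\le h_0$ and all formulas of mesh size $k$. The map $\Gamma$ is also $C$-Lipschitz with respect to $\|\cdot\|_2$.*

**Proof.** In this proof all derivatives are taken at $\bar z$, and $G$ is defined with $\mu$. Put $\Delta z=z-\bar z$, $w'=w-F(\bar z)$, and
$$\Delta H=H^\mu_{ss}\Delta s+f_s^\top\Delta\xi+G^*\Delta\eta .$$
The linearized inclusion consists of the equations

$$\begin{gathered}
\Delta x=Kf_s\Delta s+w_1',\qquad \Delta x^T=E_\theta f_s\Delta s+w_2',\qquad \Delta y=G\Delta s+w_3',\\
\Delta\xi=l_{xx}\Delta x^T+K^*\Delta H_x+w_4',\qquad \Delta\eta=\Delta H_y+w_5',
\end{gathered} \tag{19}$$

and the inclusion $w_6'\in\Delta H_u+N_U(u)$.

Identify a grid function with the step function that takes its value at $(\sigma,p)$ on $I_\sigma\times P_p$. Here $I_{(i,1)}$ and $I_{(i,2)}$ are the two halves of $[t_i,t_{i+1}]$. This identification preserves the $L_2$-norm. The coefficients in (19), and the kernel of $G$, become step functions that tend uniformly to their continuous counterparts as $h+k\to0$. The kernel of $K$ differs from $1_{\{t'<t\}}$ only where $|t-t'|\le h$. Thus all these operators converge in the operator norm of $L_2$, uniformly over the formulas.

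*Step 1: pointwise bounds.* By (A3), for small $h,k$ the inverse of $I-G_y$ is uniformly bounded in $L_2(\mu)$ at every stage. Suppose $v=G_yv+\phi$. Then $v-\phi=(I-G_y)^{-1}G_y\phi$, so $E_\mu|v|\le CE_\mu|\phi|$. Inserting this in the equation gives $|v|\le|\phi|+CE_\mu|\phi|$. The same holds for $G_y^*$.

Eliminate $\Delta y$ in this way. The first equation in (19) becomes triangular, and $\chi=(I+E_\mu)|\Delta x|$ satisfies
$$\chi\le CK\chi+C\mathcal D(|\Delta u|+|w'|).$$
Apply the discrete Gronwall inequality, and then treat $\Delta\eta$ and $\Delta\xi$ in the same way, backward in time. It follows that (19) is uniquely solvable for given $\Delta u$ and $w'$, and that

$$|\Delta z|+|\Delta H|\le C\,\mathcal D(|\Delta u|+|w'|). \tag{20}$$

*Step 2: coercivity.* For $w'=0$ write $\Delta H_u=\mathcal A\Delta u$. Take the scalar product of $\Delta H$ with the state and control variation generated by another control variation, and use (19). This shows that $\mathcal A$ is symmetric and that
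$$\langle\mathcal A\Delta u,\Delta u\rangle=E_\mu\langle l_{xx}\Delta x^T,\Delta x^T\rangle+E_\mu E_\theta\langle H^\mu_{ss}\Delta s,\Delta s\rangle .$$
The integral form of (5) is boundedly invertible in $L_2$. The norm convergence noted above therefore implies norm convergence of the solution operators, and hence of the quadratic forms. By (6), for small $h,k$,
$$\langle\mathcal Av,v\rangle\ge\tfrac\rho2\|v\|_2^2 .$$

The linearized inclusion is now reduced to $0\in\mathcal Au+b(w)+N_U(u)$, with $b$ affine. It has a unique solution. By (20),
$$|\mathcal Av|\le C\mathcal D|v|,\qquad |b(w)-b(\tilde w)|\le C\mathcal D|w-\tilde w| .$$

*Step 3: from $L_2$ to the maximum norm.* Let $v$ be the difference of two solutions $u$, and $e$ the difference of the corresponding $b$. By monotonicity, $\langle\mathcal Av+e,v\rangle\le0$ at each grid point. Summing over any set $\Omega\subset\Sigma\times P_M$ gives
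$$\tfrac\rho2\|1_\Omega v\|_2^2\le\langle\mathcal A1_\Omega v,1_\Omega v\rangle\le-\langle e+\mathcal A1_{\Omega^c}v,\,1_\Omega v\rangle .$$
Consequently

$$\|1_\Omega v\|_2\le C\,\big\|1_\Omega\big(|e|+\mathcal D(1_{\Omega^c}|v|)\big)\big\|_2. \tag{21}$$

We use (21) four times.

* For the whole grid it gives $\|v\|_2\le C\|e\|_2$.
* For $\Omega=\{\sigma\}\times P_M$ we have $\mathcal D(1_{\Omega^c}|v|)\le E_\theta|v|+E_\theta E_\mu|v|$ on $\Omega$. Dividing (21) by $\sqrt{h/2}$, we get $\|v(\sigma,\cdot)\|_{L_2(\mu)}\le C(\|e\|+\|v\|_2)\le C\|e\|$.
* For $\Omega=\Sigma\times\{p\}$ we get in the same way $\|v(\cdot,p)\|_{L_2(\theta)}\le C\|e\|$.
* For a single point we get $|v|\le C(|e|+E_\theta|v|+E_\mu|v|+E_\theta E_\mu|v|)\le C\|e\|$.

Together with (20), this proves the Lipschitz property in both norms. Q.E.D.

**Verification of (B3).** Let $\mathcal E_0$ be the largest error of the composite trapezoidal rule for the functions $f(\hat s)(\cdot,p)$ and $H_x(\hat z)(\cdot,p)$. The maximum is taken over $p\in P$ and over the intervals $[0,t_i]$ and $[t_i,T]$. Let $\mathcal E(t,p)$ be the norm of the cubature error for the function

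$$\phi_{t,p}(q)=\big(g(p,\hat s(t,q)),\ g_s(q,\hat s(t,p))^\top\hat\eta(t,q)\big).$$

Substitute $\bar z$ in (16), (17), and take $-H_u(\hat z)$ as the element of the normal cone.

* The residual in the equation for $x^T$, and for $x$ at the stages $(i,1)$, is a trapezoidal error.
* At the stage $(i,2)$ the error of one Euler step is added. It is $O(h^2)$, since $\hat z$ is Lipschitz.
* The same holds for $\xi$, with the roles of the two stages exchanged, once $H_x^\mu(\bar z)$ is replaced by $H_x(\hat z)$.
* The residual for $y$ and the difference $H^\mu_s(\bar z)-H_s(\hat z)$ are bounded by $\mathcal E$.

Thus, with $\mathcal E$ restricted to the grid,

$$|\bar w|\le C\big(h^2+\mathcal E_0+(I+E_\theta)\mathcal E\big). \tag{22}$$

Lipschitz continuity alone gives $\mathcal E_0\le Ch$ and $\mathcal E\le Ck$. Hence (B3) holds for small $h$ and $k$.

The integral form of (16), (17) matters here, because the errors are summed in time before the maximum over $p$ is taken. If the junction times vary with $p$, each time step may contain a corner for some $p$, and the opposite order would lose one power of $h$.

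**Lemma 7.** *Suppose (A4). Then $\mathcal E_0\le Ch^2$. For a product formula, $\mathcal E\le Ck^2$. For the random formula,*

$$\mathbb E\,\big(E_\theta E_\mu\mathcal E^2\big)\le Ck^{d+3}, \tag{23}$$

*and for each $\kappa>0$, with probability at least $1-M^{-\kappa}$,*

$$\max_{t,p}\mathcal E(t,p)\le C_\kappa\,k^{(d+3)/2}\sqrt{\log M}. \tag{24}$$

**Proof.** By Theorem 1 and the comment after it, the integrands defining $\mathcal E_0$ have time derivatives of variation at most $C$. Likewise, each component $\phi$ of $\phi_{t,p}$ is $C$-Lipschitz, and its derivative along any segment has variation at most $C$.

Consider a rule with positive weights that is exact for linear functions on a panel of length $k$. Its error is at most $2k^2$ times the essential oscillation of the derivative on the panel. Summing over the panels proves the estimate for $\mathcal E_0$, and the one-dimensional estimate for $\mathcal E$. For a product formula, replace the $d$ integrals by quadratures one at a time.

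Now consider the random formula. By Fubini's theorem, each second directional derivative of $\phi$ is a measure of total variation at most $C$. By polarization, the same is true of the Hessian $\nabla^2\phi$.

On a cube $Q$, subtract from $\phi$ an affine function so that the remainder $\phi_Q$ and its gradient have mean value zero. Lipschitz continuity and two applications of the Poincaré inequality give
$$\|\phi_Q\|_{L_\infty(Q)}\le Ck,\qquad \|\phi_Q\|_{L_1(Q)}\le Ck^2\,|\nabla^2\phi|(\operatorname{int}Q).$$
The cubature error is the sum of the independent centered variables $e_Q=\tfrac12k^d\big(\phi_Q(p_Q)+\phi_Q(p_Q')\big)$. They satisfy

$$|e_Q|\le Ck^{d+1},\qquad \sum_Q\mathbb E\,e_Q^2\le k^d\sum_Q\|\phi_Q\|_{L_\infty(Q)}\|\phi_Q\|_{L_1(Q)}\le Ck^{d+3}. \tag{25}$$

To prove (23), let $p$ be a node in $Q$, and condition on $p_Q$. The function $\phi_{t,p}$ is then fixed, and (25) applies to the other cubes. The remaining term is at most $Ck^{d+1}\le Ck^{(d+3)/2}$.

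For $d=1$ every realization is a product formula, so (24) is already proved. Let $d\ge2$. By (25) and Bernstein's inequality, for fixed $(t,p)$ and $\Lambda\ge1$,
$$\mathcal E(t,p)\le C\big(k^{(d+3)/2}\sqrt\Lambda+k^{d+1}\Lambda\big)$$
outside an event of probability at most $Ce^{-\Lambda}$. Apply this on a $k^{(d+3)/2}$-net of $[0,T]\times P$, whose cardinality is bounded by a power of $M$. Take $\Lambda=C_\kappa\log M$. The second term is then bounded by a multiple of the first. Since $\mathcal E$ is $C$-Lipschitz in $(t,p)$ for every realization, (24) follows. Q.E.D.

We can now state the main result.

**Theorem 3.** *Suppose (A1)–(A3) and Coercivity, and let $\gamma\in(0,1)$. There are $\beta,h_0,C>0$ such that the following holds for all $h,k\le h_0$ and every cubature formula of mesh size $k$. System (16), (17) has exactly one solution $z^*$ with $\|z^*-\bar z\|\le\beta$. Each $z^0$ with $\|z^0-\bar z\|\le\beta$ generates a unique Newton sequence, and*

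$$\|z^j-\bar z\|\le\gamma^{2^j-1}\|z^0-\bar z\|+2\|z^*-\bar z\|, \tag{26}$$

$$\|z^*-\bar z\|\le C(h^2+\mathcal E_0+\max\mathcal E)=O(h+k). \tag{27}$$

*Suppose in addition (A4), for example that $U$ is a polytope.*

*(i) For a product formula,*
$$\|z^*-\bar z\|\le C(h^2+k^2).$$

*(ii) For the random formula,*
$$\big(\mathbb E\|z^*-\bar z\|_2^2\big)^{1/2}\le C\Big(h^2+M^{-\frac12-\frac3{2d}}\Big),$$
*and for each $\kappa>0$, with probability at least $1-M^{-\kappa}$,*
$$\|z^*-\bar z\|\le C_\kappa\Big(h^2+M^{-\frac12-\frac3{2d}}\sqrt{\log M}\Big).$$

**Proof.** Conditions (B1)–(B3) have been verified with constants independent of the mesh and of the formula. Theorem 2 and (22) give the existence and uniqueness statements, as well as (26) and (27). Lemma 7 then gives (i) and the second estimate in (ii), since $M=2k^{-d}$ for the random formula.

By (15), (18) and the last claim of Lemma 6,
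$$\|z^*-\bar z\|_2\le C\beta\|z^*-\bar z\|_2+C\|\bar w\|_2 ,$$
with $C$ independent of $\beta$. Choose $\beta$, and then $h_0$, so small that the first term on the right is absorbed. The first estimate in (ii) now follows from (22) and (23). Q.E.D.

For $d=1$ and $k\sim h$, part (i) is the second order estimate of [16], with no supposition on the derivatives of the optimal control. Without (A4), the bound (27) is expressed through the quadrature errors that [16] estimates by averaged moduli. We do not claim second order in that case.

To reach accuracy $\epsilon$, the product midpoint formula needs $O(\epsilon^{-(d+1)/2})$ grid points. In mean square, the random formula needs $O(\epsilon^{-1/2-2d/(d+3)})$. The latter exponent is less than $5/2$ for every $d$, although the constants depend on $d$.

## 7 Sharpness of the Estimates

Let $\tau_0=\sqrt d+1$, $x,u\in\mathbf R^2$ and $y\in\mathbf R$. Consider the linear-quadratic problem with

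$$\begin{gathered}
f=(0,u^{(2)}),\qquad g=u^{(1)},\qquad l=0,\qquad x_0=(\varphi,0),\qquad U=[0,2\tau_0]^2,\\
L=\tfrac12(u^{(1)}-x^{(1)})^2+\tfrac12(u^{(2)}-y)^2,
\end{gathered} \tag{28}$$

where $\varphi\le2\tau_0$ is smooth. With $\varphi_+=\max\{\varphi,0\}$, the solution is
$$\hat u^{(1)}=\varphi_+,\qquad \hat u^{(2)}=\hat y=\int_P\varphi_+\,dp .$$
Conditions (A1)–(A4) hold. Since $\|\Delta y\|_2\le\|\Delta u^{(1)}\|_2$, Coercivity holds with $\rho=1/3$.

The discrete problem is convex. Its unique solution is given by the same expressions, with $\mu$ in place of $dp$. For every $N$ and at every grid point, the error in the control $u^{(2)}$ therefore equals
$$\operatorname{err}(\varphi,\mu)=\Big|\int\varphi_+\,d\nu\Big|,\qquad \nu=\mu-dp|_P .$$

**Proposition 1.** *There is $c>0$, depending only on $d$, such that the following holds for the problems (28).*

*(i) For every formula with at most $M$ nodes there is $\varphi$ with $\|\varphi\|_{C^2}\le1$ and $\operatorname{err}(\varphi,\mu)\ge cM^{-2/d}$.*

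*(ii) For every random choice of a formula with at most $M$ nodes there is $\varphi(p)=\langle\vartheta,p\rangle-\tau$, with $|\vartheta|=1$ and $|\tau|\le\tau_0$, such that*
$$\big(\mathbb E\operatorname{err}(\varphi,\mu)^2\big)^{1/2}\ge cM^{-\frac12-\frac3{2d}} .$$

**Proof.** We use the bump functions of Bakhvalov [1] and, for (ii), a Fourier version of the idea of the lower bound in [2].

Choose an integer $J$ with $2M\le J^d\le2^{d+1}M$, and divide $P$ into $J^d$ equal cubes. At least half of the open cubes contain no node. In each of these place a rescaled copy of a fixed smooth nonnegative bump, and let $\phi$ be the sum. With $\varkappa=(d+3)/2$ we have
$$\Big|\int\phi\,d\nu\Big|\ge c,\qquad \|\phi\|_{C^2}\le CJ^2,\qquad \|\phi\|_{H^\varkappa(\mathbf R^d)}\le CJ^\varkappa .$$
For noninteger $\varkappa$ the last bound follows by interpolation. Taking $\varphi=\phi/(CJ^2)$ proves (i). By duality we also obtain $\|\nu\|_{H^{-\varkappa}}\ge cJ^{-\varkappa}$.

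Put $\Xi(\vartheta,\tau)=\int(\langle\vartheta,p\rangle-\tau)_+\,d\nu(p)$. Let $\chi$ be smooth, equal to $1$ on $[-\sqrt d,\sqrt d]$, and supported in $(-\tau_0,\tau_0)$. Every compactly supported smooth function $\psi$ satisfies $\psi(a)=\int(a-\tau)_+\psi''(\tau)\,d\tau$. Hence the Fourier transform of $\nu$ is given by
$$\mathcal F\nu(\omega\vartheta)=\int\big(\chi(\tau)e^{-\mathrm i\omega\tau}\big)''\,\Xi(\vartheta,\tau)\,d\tau .$$
Expanding the second derivative and applying Plancherel's theorem to each of the three terms, we get
$$\int_{\mathbf R}\frac{|\mathcal F\nu(\omega\vartheta)|^2}{(1+\omega^2)^2}\,d\omega\le C\int_{-\tau_0}^{\tau_0}\Xi(\vartheta,\tau)^2\,d\tau .$$
For $\omega\ge0$ we have $\omega^{d-1}(1+\omega^2)^{-\varkappa}\le(1+\omega^2)^{-2}$. Passing to polar coordinates, we conclude that
$$cM^{-(d+3)/d}\le\|\nu\|_{H^{-\varkappa}}^2\le C\int_{|\vartheta|=1}\int_{-\tau_0}^{\tau_0}\Xi(\vartheta,\tau)^2\,d\tau\,d\vartheta .$$
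This holds for every realization of $\mu$. Take expectations and choose $(\vartheta,\tau)$ to obtain (ii). Q.E.D.

Thus, uniformly over these bounded families of data, no deterministic formula improves the power of $M$ in Theorem 3(i), and no random formula improves that in Theorem 3(ii). In (ii) the data are polynomials of degree at most two, so the obstruction comes from the control constraints. Formulas adapted to the particular problem are not covered by Proposition 1. We also leave open whether the logarithm in the maximum norm estimate can be removed.
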